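# A Short Proof of the Reduction from Negative to Non-Negative Shortest Paths in Parallel, Distributed, and Quantum Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashvinkumar et al. gave a randomized reduction from single-source shortest paths (SSSP) with polynomially bounded, possibly negative integer weights to $n^{o(1)}$ non-negative-weight SSSP computations with a virtual source. Their reduction works in the parallel, CONGEST, and quantum edge query models. We give a short, self-contained proof of this theorem that uses $O(\log^{10} n)$ such computations.

A polylogarithmic bound was already obtained by Fischer et al., whose proof imports the recursive directed low-diameter decomposition of Ashvinkumar et al. Our contribution is to replace that decomposition by a single loop, which splits the vertices according to random unions of balls. The loop never measures a ball, looks for a balanced cut, or computes strongly connected components. It works because a square matrix with nearly equal rows and nearly equal columns is nearly constant.

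## 1 Introduction

In negative-weight SSSP, the input is a directed graph $G=(V,E,w)$ with $n$ vertices, $m$ edges and polynomially bounded integer weights, together with a source $s$. The task is to output all distances from $s$, or to report that $G$ has a negative cycle.

Bernstein, Nanongkai and Wulff-Nilsen [3] solved this problem sequentially in near-linear time, by combining scaling [10] with a directed low-diameter decomposition (LDD). Later sequential algorithms are faster [5], are deterministic [11, 16], or handle real weights in almost-linear time [12].

Ashvinkumar et al. [1] carried the approach to three other models by reducing the problem to $n^{o(1)}$ calls to non-negative-weight SSSP. Fischer, Haeupler, Latypov, Roeyskoe and Sulser [9] lowered this to polylogarithmically many calls, with the simplest argument we know of. They state it for the parallel model and note that it applies more widely. However, they take the parallel LDD and the topological sorting of components from [1] as black boxes. Here we prove the whole reduction from scratch.

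**Main Results.** In each theorem, suppose that an algorithm $\mathcal A$ solves directed SSSP with non-negative, polynomially bounded integer weights. As in [1], $\mathcal A$ accepts a *virtual source*, meaning an extra vertex with a weighted edge to every vertex. Remark 10 removes this requirement under the usual regularity condition on the cost of $\mathcal A$. The notation $\tilde O$ hides factors polylogarithmic in $n$.

**Theorem 1 (Parallel).** *If $\mathcal A$ has work $W(m,n)$ and span $S(m,n)$, then negative-weight SSSP can be solved with high probability in $\tilde O(W(m,n))$ work and $\tilde O(S(m,n))$ span.*

**Theorem 2 (Distributed).** *If $\mathcal A$ takes $T(n,D)$ CONGEST rounds, where $D$ is the undirected hop-diameter, then negative-weight SSSP can be solved with high probability in $\tilde O(T(n,D)+D)$ rounds.*

**Theorem 3 (Quantum).** *If $\mathcal A$ makes $Q(m,n)$ quantum queries to the adjacency matrix, or to the in- and out-adjacency lists, then negative-weight SSSP can be solved with high probability using $\tilde O(Q(m,n))$ such queries.*

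These imply the three main theorems of [1]. The overhead there is $(\log n)^{O(\sqrt{\log n})}$ for work, rounds and queries, and $\tilde O(2^{\sqrt{\log n}})$ for span.

### 1.1 Directed Low Diameter Decomposition

A *ranked partition* divides $V$ into *clusters* and gives each vertex an integer rank $\lambda(v)$, which is constant on every cluster. It *cuts* an edge $(u,v)$ if $u$ and $v$ lie in different clusters and $\lambda(u)\ge\lambda(v)$. Under edge lengths $\ell\ge0$, a set has *weak diameter* at most $d$ if each of its vertices reaches every other by a path in $G$ of length at most $d$.

**Lemma 4 (Decomposition).** *Let $\ell$ be non-negative, polynomially bounded integer lengths on $E$, and let $d>0$. Algorithm 1 makes $O(\log^3 n)$ calls to $\mathcal A$ and returns a ranked partition with polynomially bounded ranks, such that:*

1. *each edge $e$ is cut with probability at most $K\ell(e)/d$, where $K=O(\log^4 n)$;*
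2. *with high probability, every cluster has weak diameter at most $d$.*

**Previous Work.** The decomposition in [1] estimates ball sizes to classify vertices as light or heavy. It then finds a balanced union of balls by binary search, and recurses according to a case analysis. In CONGEST, the subproblems are coordinated through the minor-aggregation model. The simplified sequential decomposition of Li [15] is also recursive and treats heavy vertices separately.

**What Is Simpler.** Algorithm 1 has none of these steps. Its schedule is fixed in advance, and each vertex reads its cluster and rank from its own SSSP outputs. No counting or coordination inside clusters is needed, so the same algorithm runs in all three models.

The price is a weaker decomposition. The loss $K$ is $O(\log^4 n)$, against $O(\log^2 n)$ in [1], and the diameter bound may fail with small probability. Neither affects Theorems 1–3.

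**Borrowed Ideas.** To our knowledge, Algorithm 1 and its diameter analysis are new. The following ingredients are not.

- Geometric radii, and the memorylessness bound on the cut probability, are standard [2, 3].
- Splitting vertices by their relation to pivots sampled at increasing rates is used for shortcuts and hopsets [13, 8]. Increasing rates also appear in the LDDs of [6, 15].
- Lemma 6(b) is in the spirit of Bourgain's embedding [4] and min-wise hashing [7].
- Section 5 is the bottom-up scheme of [9], with the bound on path lengths from [3]. We take a smaller scaling step so that the relevant paths are not cut at all, a viewpoint also described in [11, Problem 1.1]. This removes the subroutine for paths with few negative edges that [1, 3, 9] all use.
- Section 6 is the usual outer scaling loop [3, 1].

### 1.2 Organization

Section 2 fixes notation and Section 3 outlines the argument. Section 4 proves Lemma 4. Section 5 gives one scaling step, and Section 6 iterates it and completes the main theorems.

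## 2 Definitions and Preliminaries

We assume that $n\ge4$ and that $G$ has no loops or isolated vertices. The algorithm knows $n$ and a positive integer $W_{in}=n^{O(1)}$ that bounds the absolute weights. Put
$$q=\lceil\log_2 n\rceil,\qquad K=24cq^4,$$
where $c$ is a large integer constant. "With high probability" means with failure probability $n^{-\Omega(c)}$.

Paths are simple and may consist of one vertex. A path $P$ has $|P|$ edges. Distances between vectors are taken in the norm $\|\cdot\|_1$.

For a *price function* $\phi:V\to\mathbb Z$, let $w_\phi(u,v)=w(u,v)+\phi(u)-\phi(v)$, following Johnson [14]. This preserves the weight of every cycle. For a path $P$ from $u$ to $v$,
$$w_\phi(P)=w(P)+\phi(u)-\phi(v).\tag{1}$$

**Definition 5 (Oracle).** Given $F\subseteq E$, integer lengths $\ell$, and start values $z:V\to\mathbb Z\cup\{\infty\}$, the oracle returns for each vertex $v$ the value
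$$\mathcal O(F,\ell,z)(v)=\min\{z(u)+\ell(P)\}.$$
The minimum is over all $u$ and all paths $P$ from $u$ to $v$ in $F$ *on which every edge has $\ell\ge0$*. The oracle may also be applied to the reversed graph.

All finite numbers passed to the oracle will have a known polynomial bound, so one call to $\mathcal A$ implements it. Shift $z$ to be non-negative and place it on the edges out of the virtual source. Represent excluded edges and infinite start values by a weight larger than every finite answer. If $\mathcal A$ has bounded error, repeat it $O(\log n)$ times and take the majority at each vertex. We therefore treat the oracle as exact.

**Models of Computation.** We use the models of [1].

- The parallel model is the CRCW PRAM.
- In CONGEST, the network is the underlying undirected graph of $G$. Each edge carries $O(\log n)$ bits per round.
- In the quantum model, only queries to the edges are counted. Adjacency lists cover both incoming and outgoing edges, which the in-ball computations of [1] also require.

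## 3 High Level Overview

**The decomposition.** Consider the matrix whose $(x,y)$ entry decays exponentially with the distance from $x$ to $y$. Row $v$ is a smoothed out-ball of $v$, and column $v$ is a smoothed in-ball.

A random union of out-balls, sampled at a suitable rate, tends to separate vertices whose columns differ. In-balls do the same for rows. After enough splits, the submatrix of each cluster therefore has nearly equal rows and nearly equal columns, so it is nearly constant. If the constant is small, all balls in the cluster have shrunk and we can raise the sampling rate. If it is large, every out-ball meets every in-ball, so the cluster has small diameter. The algorithm never needs to know which case occurred.

**The scaling step.** Given weights $w\ge-B$, we decompose under the lengths $w+B$ and aim to raise the bound $-B$ by about $B/(8K)$. With this modest goal, the relevant shortest paths inside clusters of diameter $d$ are much shorter than $d$. Each is left uncut with probability at least $1/2$ by a decomposition of diameter $d/2$. Thus price functions for $O(\log n)$ decompositions at one scale let the oracle solve the next scale.

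## 4 Low Diameter Decomposition

### 4.1 The Algorithm

Fix $\ell$ and $d$, and put $R=d/(6q)$ and $k=cq^2$. For $F\subseteq E$, let $\operatorname{dist}_F$ denote distance under $\ell$ in $(V,F)$.

Given $F$ and a real number $\sigma\ge1$, we draw a *forward set* as follows. Independently, each vertex $x$ becomes a center with probability $1/(4\sigma)$ and picks an integer radius $r_x$ with
$$\Pr[r_x\ge t]=2^{-t/R}\qquad(t=0,1,2,\dots).$$
We say that $x$ *covers* $v$ if $x$ is a center and $\operatorname{dist}_F(x,v)\le r_x$. The forward set consists of all covered vertices.

This set equals $\{v:\mathcal O(F,\ell,z)(v)\le0\}$, where $z(x)=-r_x$ for centers and $z(x)=\infty$ otherwise. So it costs one oracle call. Radii can be capped at a polynomial bound on all finite distances without changing the set.

A *backward set* is the **complement** of a forward set drawn in the reversed graph.

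> **Algorithm 1:** $\mathrm{LDD}(\ell,d)$
>
> Start with the single cluster $V$ and with $\lambda=0$. For $\sigma=n,\ n/q,\ n/q^2,\dots$, as long as $\sigma\ge1$, run the following phase.
>
> 1. Let $F$ be the set of edges with both endpoints in the same cluster.
> 2. Draw $k$ forward and $k$ backward sets for $(F,\sigma)$, independently. Call them $X_1,\dots,X_{2k}$.
> 3. Split every cluster according to membership in $X_1,\dots,X_{2k}$.
> 4. Set $\lambda(v)\leftarrow(2k+1)\lambda(v)+|\{i:v\in X_i\}|$ for every $v$.

Each vertex names its cluster by the list of its membership bits so far.

### 4.2 Correctness of the Algorithm

For the current $F$, define the $V\times V$ matrix
$$A_{xy}=2^{-\operatorname{dist}_F(x,y)/R},$$
where $2^{-\infty}=0$. Then $x$ covers $y$ with probability $A_{xy}/(4\sigma)$.

**Lemma 6.** *Let $X$ be a forward set.*

*(a) For every edge $(u,v)\in F$, we have $\Pr[u\in X,\ v\notin X]\le\ell(u,v)/R$.*

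*(b) Suppose that columns $u$ and $v$ of $A$ each sum to at most $\sigma$ and are at distance $\Delta$. Then $X$ contains exactly one of $u,v$ with probability at least $\Delta/(8\sigma)$.*

*A backward set satisfies (a), and satisfies (b) with rows in place of columns.*

*Proof.* (a) Order the vertices arbitrarily, and condition on $x$ being the first one that covers $u$. The only information this gives about $r_x$ is that $r_x\ge\operatorname{dist}_F(x,u)$. Hence $r_x\ge\operatorname{dist}_F(x,u)+\ell(u,v)$ with probability $2^{-\ell(u,v)/R}\ge1-\ell(u,v)/R$. In that case $x$ also covers $v$.

(b) The events "$x$ covers $u$" and "$x$ covers $v$" are nested, so exactly one of them occurs with probability $|A_{xu}-A_{xv}|/(4\sigma)$. Independently, no other vertex covers $u$ or $v$ with probability at least $1-2\sigma/(4\sigma)=1/2$. When both things happen, $X$ separates $u$ from $v$. These joint events are disjoint for different $x$, so summing over $x$ gives the claim.

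Reversing the graph transposes $A$ and exchanges the roles of $u$ and $v$ in (a). Taking the complement exchanges them back. ∎

**Lemma 7.** *Let $M$ be a real $t\times t$ matrix with average entry $\mu$. Suppose that any two rows, and any two columns, are at distance at most $\delta$. Then every row and every column is within $2\delta$ of the vector $(\mu,\dots,\mu)$.*

*Proof.* Any two column sums differ by at most $\delta$, so each column mean is within $\delta/t$ of $\mu$. The vector of column means is therefore within $\delta$ of $(\mu,\dots,\mu)$. This vector is also the average of the rows, so it is within $\delta$ of every row. For columns, transpose. ∎

*Proof of Lemma 4.* There are $J=\lfloor\log_q n\rfloor+1\le2q$ phases, and hence $2kJ=O(q^3)$ oracle calls. Ranks are non-negative and less than $(2k+1)^J$. This is $n^{O(1)}$, because $2k+1=q^{O(1)}$ and $q^J\le qn$.

**Cut probability.** Suppose that the endpoints of an edge $(u,v)$ become separated in some phase. At the start of that phase, $(u,v)\in F$ and $\lambda(u)=\lambda(v)$.

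If no $X_i$ contains $u$ without $v$, then $v$ lies in strictly more of the sets, so the phase ends with $\lambda(u)<\lambda(v)$. Later phases only append digits in base $2k+1$, so the edge is not cut. By Lemma 6(a) and a union bound, the cut probability is at most
$$2kJ\,\ell(u,v)/R\le K\ell(u,v)/d.$$

**Diameter.** Call a cluster *$\sigma$-sparse* if, for each of its vertices, the corresponding row and column of $A$ each sum to at most $\sigma$. We show that with high probability each phase carries the following invariant from $\sigma$ to $\sigma/q$:

$$\text{every cluster is $\sigma$-sparse or has weak diameter at most } d.$$

The invariant holds initially, with $\sigma=n$. After the last phase it holds with a parameter below $1$. No cluster is then sparse, since $A_{vv}=1$, and the lemma follows.

Consider one phase, and let $A$ be the matrix at its start. Subsets of a cluster of weak diameter at most $d$ keep that property, so we need only consider $\sigma$-sparse clusters.

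Put $\delta=\sigma/(7q)$. Take two vertices of a $\sigma$-sparse cluster whose rows, or whose columns, are more than $\delta$ apart. By Lemma 6(b), they stay together with probability at most
$$\Bigl(1-\frac1{56q}\Bigr)^{k}\le n^{-c/56}.$$
So with high probability all such pairs are separated.

Assume this, and let $U$ be a new cluster inside a $\sigma$-sparse one. Then Lemma 7 applies to the submatrix $M=A[U,U]$. Let $\mu$ be its average entry.

*Case 1: $\mu|U|\le5\delta$.* Every row and column of $M$ sums to at most $7\delta=\sigma/q$. Deleting the edges between new clusters increases no entry of $A$, and it makes all entries between different clusters zero. Hence $U$ is $(\sigma/q)$-sparse for the new matrix.

*Case 2: $\mu|U|>5\delta$.* For any $u,v\in U$,
$$\sum_{x\in U}\min(A_{ux},A_{xv})\ \ge\ \sum_{x\in U}\bigl(\mu-|A_{ux}-\mu|-|A_{xv}-\mu|\bigr)\ \ge\ \mu|U|-4\delta\ >\ \delta.$$
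So for some $x$, both $A_{ux}$ and $A_{xv}$ exceed $\delta/n\ge1/(7qn)\ge n^{-3}$. It follows that $\operatorname{dist}_F(u,x)+\operatorname{dist}_F(x,v)\le6qR=d$. Hence $U$ has weak diameter at most $d$. ∎

## 5 ScaleDown

### 5.1 The Algorithm

The input is an integer $B\ge8K$ and integer weights $w\ge-B$, all polynomially bounded. Put
$$b=\lfloor B/(8K)\rfloor,\qquad \ell=w+B,\qquad g=\ell-b.$$
Thus $\ell\ge0$ and $g\ge-b$. We want a price function that makes $g$ non-negative.

For $F\subseteq E$ and a non-empty family $\Phi$ of price functions, define
$$\mathrm{Best}(F,\Phi)=\min_{\psi\in\Phi}\bigl(\psi+\mathcal O(F,g_\psi,-\psi)\bigr),$$
where the minimum is taken at each vertex. This costs $|\Phi|$ oracle calls.

Say that $\Phi$ *fixes* a path if some single $\psi\in\Phi$ has $g_\psi\ge0$ on all its edges. By (1),
$$\mathrm{Best}(F,\Phi)(v)=\min\{g(P): P\text{ is a path in }F\text{ that ends at }v\text{ and is fixed by }\Phi\}.\tag{2}$$
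One-vertex paths are always fixed, so this value lies in $[-(n-1)b,\,0]$.

> **Algorithm 2:** $\mathrm{ScaleDown}(w,B)$
>
> 1. Let $\Phi_0=\{0\}$.
> 2. For each level $i=0,\dots,q-1$, build $\Phi_{i+1}$ by repeating the following $cq$ times, independently.
>    - Run $\mathrm{LDD}(\ell,2^{i-1}B)$. Let $\lambda$ be its ranks and $F$ the set of edges inside its clusters.
>    - Add the price function $\mathrm{Best}(F,\Phi_i)-nb\lambda$ to $\Phi_{i+1}$.
> 3. Return $\mathrm{Best}(E,\Phi_q)$.

### 5.2 Analysis

**Lemma 8.** *Algorithm 2 makes $O(\log^5 n)$ oracle calls and returns a price function $\phi$ with values in $[-nb,0]$. If $w$ has no negative cycle, then with high probability $w_\phi\ge-(B-b)$ on every edge.*

*Proof.* There are $cq^2$ repetitions, each with $O(q^3)$ calls. The range of $\phi$ follows from (2).

Now assume that $w$ has no negative cycle. Since $g\ge w$, neither does $g$. Regard $F=E$ as the only edge set of level $q$. For each edge set $F$ and vertex $v$, let $P_{F,v}$ be a path in $F$ ending at $v$ of minimum $g$-weight, with ties broken by a fixed rule. Write $\pi_F(v)=g(P_{F,v})\le0$. The triangle inequality gives
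$$g_{\pi_F}\ge0\quad\text{on }F.\tag{3}$$
It therefore suffices to show that the algorithm returns $\pi_E$.

**Step 1: With high probability, $|P_{F,v}|<2^i$ for every $F$ of level $i$ and every $v$.** At level $q$ this holds because $n\le2^q$.

At a level $i<q$, both ends of $P=P_{F,v}$ lie in one cluster. By Lemma 4, with high probability all clusters of this level have weak diameter at most $2^{i-1}B$. Then some path $P'$ leads from the end of $P$ back to its start with $w(P')\le\ell(P')\le2^{i-1}B$. Closed walks have non-negative weight and $g(P)\le0$, so
$$0\le w(P)+w(P')\le-(B-b)|P|+2^{i-1}B.$$
Since $B-b>B/2$, we get $|P|<2^i$.

**Step 2: With high probability, each $P_{F,v}$ of level $i\ge1$ has no cut edge in some decomposition of level $i-1$.** Each decomposition depends only on $\ell$, its diameter parameter, and its own random choices. Thus $P=P_{F,v}$ is independent of the decompositions of level $i-1$.

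Fix any outcome of $F$ for which $|P|<2^i$. From $g(P)\le0$ we get $\ell(P)\le b|P|\le2^ib$. By Lemma 4, one decomposition of level $i-1$ cuts an edge of $P$ with probability at most
$$\frac{K\cdot2^ib}{2^{i-2}B}\le\frac12 .$$
All $cq$ of them do so with probability at most $n^{-c}$. A union bound over the $O(nq^2)$ pairs $(F,v)$, together with Step 1, proves the claim.

**Step 3: Given Steps 1 and 2, $\mathrm{Best}(F,\Phi_i)=\pi_F$ for every $F$ of level $i$.** By (2), it is enough that $\Phi_i$ fixes every $P_{F,v}$. We use induction on $i$. At level $0$ these paths have no edges, by Step 1.

For $i\ge1$, take a decomposition of level $i-1$ that cuts no edge of $P_{F,v}$. Let $F'$ be its edge set and $\lambda$ its ranks. By induction, it contributed $\psi=\pi_{F'}-nb\lambda$ to $\Phi_i$. Consider an edge $(x,y)$ that it does not cut.

- If $x$ and $y$ share a cluster, the ranks cancel, and $g_\psi(x,y)\ge0$ by (3).
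- Otherwise $\lambda(y)\ge\lambda(x)+1$. Since $g\ge-b$ and $\pi_{F'}$ takes values in $[-(n-1)b,0]$, we have $g_\psi(x,y)\ge-b-(n-1)b+nb=0$.

So $\Phi_i$ fixes $P_{F,v}$, which completes the induction. At level $q$, the algorithm returns $\pi_E$. ∎

## 6 SPMain (the Outer Shell)

> **Algorithm 3:** $\mathrm{SPMain}(G,s)$
>
> 1. Put $N=8Kn$, $\bar w=Nw$, $B=NW_{in}$ and $\phi=0$.
> 2. While $B\ge8K$, set $\phi\leftarrow\phi+\mathrm{ScaleDown}(\max(\bar w_\phi,-B),\,B)$ and then $B\leftarrow B-\lfloor B/(8K)\rfloor$.
> 3. Put $\ell=\bar w_\phi+B$. If some edge has $\ell<0$, report that there is a negative cycle and stop.
> 4. Let $z(s)=-\phi(s)$ and $z=\infty$ elsewhere. For each $v$, output $\bigl\lfloor(\mathcal O(E,\ell,z)(v)+\phi(v))/N\bigr\rfloor$.

The test in line 3 takes two oracle calls. Let $F=\{e:\ell(e)<0\}$, and call $\mathcal O(F,0,z)$ with $z=\mathrm{id}$ and with $z=-\mathrm{id}$, where $\mathrm{id}$ gives the distinct vertex identifiers. Some vertex receives less than its own start value in one of these calls if and only if $F$ is non-empty.

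### 6.1 Analysis

**Theorem 9.** *Algorithm 3 makes $O(\log^{10}n)$ oracle calls, all with polynomially bounded numbers. If $G$ has a negative cycle, the algorithm reports this. Otherwise it outputs the distances from $s$ with high probability.*

*Proof.* Each iteration lowers $B$ by at least $B/(16K)$. There are thus $O(K\log n)=O(\log^5n)$ iterations, each with $O(\log^5n)$ calls. The maximum in line 2 ensures that ScaleDown always receives weights at least $-B$. By (2) and the bound on ranks, all numbers stay polynomially bounded in every execution. The loop ends with $0\le B<8K$, so $Bn<N$.

If $G$ has a negative cycle, it has a simple one, $C$. Then $\ell(C)\le-N+Bn<0$, so line 3 reports it.

Suppose that $G$ has no negative cycle. The inequality $\bar w_\phi\ge-B$ holds initially. While it holds, the maximum in line 2 changes nothing, and Lemma 8 preserves the inequality with high probability. So with high probability $\ell\ge0$ in line 3.

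For a path $P$ from $s$ to $v$, equation (1) then gives
$$z(s)+\ell(P)+\phi(v)=Nw(P)+B|P|,\qquad 0\le B|P|<N.$$
Dividing by $N$ and rounding down leaves $w(P)$. Minimizing over $P$ gives the distance from $s$ to $v$, which is $\infty$ if there is no path. ∎

### 6.2 Implementation in Various Models (Completing the Main Theorems)

The schedule of oracle calls depends only on $n$ and $W_{in}$. Each vertex stores $\tilde O(1)$ bits, consisting of its identifier, its membership bits, its rank and its prices. It updates them using only its own random choices and oracle outputs. In every call, the presence and length of an edge $e$ are determined by $w(e)$ and the data at its two endpoints. The only other global operation is the single OR over all vertices in line 3.

The algorithm makes $\tilde O(n)$ random choices of centers and radii. Each can be sampled to within statistical distance $n^{-c}$ in polylogarithmic time, which adds $\tilde O(n^{1-c})$ to the failure probability.

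*Proof of Theorem 1.* Preparing a call and processing its answer takes $\tilde O(m)$ work and $\tilde O(1)$ span. Since $\mathcal A$ must read its input, $W(m,n)=\Omega(m)$. Apply Theorem 9. ∎

*Proof of Theorem 2.* Before each call, neighbors exchange their data in $\tilde O(1)$ rounds. Excluded edges remain in the network with a large weight, so every call runs on the original network and takes $T(n,D)$ rounds. Synchronizing a call, or computing the final OR, takes $O(D)$ rounds on a BFS tree. Apply Theorem 9. ∎

*Proof of Theorem 3.* Store the vertex data classically. A query of $\mathcal A$ is answered by querying the corresponding edge of $G$, computing its modified weight, and uncomputing the first query. Edges out of the virtual source need no queries, and $G$ is not accessed in any other way. Apply Theorem 9. ∎

**Remark 10 (Ordinary sources).** Suppose that $\mathcal A$ accepts only an ordinary source. Theorems 1–3 still hold, provided its cost bounds are non-decreasing and grow by at most a constant factor when their arguments double.

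In the parallel and quantum models, add the virtual source as a real vertex. In CONGEST, let each vertex $v$ also simulate a copy $v'$. Join the copies along a BFS tree by weight-zero edges directed away from the root. Add an edge $(v',v)$ carrying the weight of the virtual edge to $v$, and run $\mathcal A$ from the copy of the root. The new network has $2n$ vertices and hop-diameter at most $D+2$. Each of its rounds is simulated in $O(1)$ rounds.
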